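\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cv}{\mathrm{CV}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tran}{^{\top}}
\newcommand{\om}{\omega}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Cross-Validation of Arbitrary Predictors\\ from Two Gaussian Replicates with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

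\begin{document}
\maketitle

\begin{abstract}
Cross-validation by Gaussian randomization needs the noise covariance, or a good estimate of it. We show that in high dimensions a second replicate can take its place. Suppose that two independent copies of a Gaussian vector in $\R^n$ are observed, with unknown mean and unknown covariance, and that an arbitrary measurable predictor is fitted to their average. We construct an estimator of the prediction error of this fit that only refits the predictor on affine combinations of the two replicates. Its relative error vanishes, at a logarithmic rate and uniformly over predictors and means, provided that the effective rank of the covariance is known to be much larger than $\sqrt n$.

This threshold is sharp when singular covariances are allowed: at effective rank $O(\sqrt n)$, no procedure that accesses the predictor through finitely many refits is uniformly consistent, for any fixed number of replicates. If the eigenvalues of the covariance lie in a known range of bounded ratio, a variant with $2K+1$ fits has relative error $O(n^{-1/8}+K^{-1/6})$. We also show that one contrast between replicates must be withheld from the predictor. The main proof reduces the problem to an estimate for averages along a curve in the plane.
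\end{abstract}

\section{Introduction}

Many data sets consist of a long vector of dependent measurements, such as an image, a spatial field or a time series. Holding out coordinates does not give an independent test set for such data. Gaussian randomization offers another route. One adds synthetic noise to form a training copy, and subtracts a multiple of the same noise to form a test copy. \citet{LPS} showed that antithetic noise lets the training copy approach the original data without inflating the variance of the error estimate.

Their method comes with two restrictions, and they pose both as open problems. First, the synthetic noise must have the covariance of the real noise. For dependent data this matrix has about $n^2/2$ unknown entries. Second, the variance guarantee needs a weakly differentiable predictor. This excludes trees, subset selection, and most pipelines that contain a discrete choice.

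In this paper we remove both restrictions at once, for experiments that have been run twice. The predictor is fitted to the average of the two replicates, so no information about the mean is set aside. Their difference supplies one vector of pure noise. A single vector is far too little to estimate the covariance. We show that it is nevertheless enough to estimate the error of every predictor, and we determine how many directions the noise must occupy for this to be possible.

\section{Framework, contributions, and related work}

\subsection{Overview of the framework}

We observe independent vectors $X_1,X_2\sim\N(\theta,2\Sigma)$ in $\R^n$. The mean $\theta$ and the nonzero positive semidefinite matrix $\Sigma$ are unknown. Set
\[
Y=\frac{X_1+X_2}{2},\qquad \om=\frac{X_1-X_2}{2},\qquad Z=Y-\theta .
\]
Then $Z$ and $\om$ are independent $\N(0,\Sigma)$ vectors. A predictor is any Borel map $g:\R^n\to\R^n$. It may depend on fixed covariates. Our estimand is the prediction error of the fit that was actually obtained,
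\begin{equation}\label{eq:err}
\Err=\E\big[\|g(Y)-\widetilde Y\|^2\mid Y\big]=\|g(Y)-\theta\|^2+\tr\Sigma ,
\end{equation}
where $\widetilde Y$ is an independent copy of $Y$. Its mean $\PE=\E[\Err]$ is the estimand of \citet{LPS}. The difficulty of the problem depends on the \emph{effective rank}
\[
r(\Sigma)=\tr\Sigma/\|\Sigma\|_{\op}\in[1,n].
\]
For example, a stationary series with unit variance and summable autocovariances has $r(\Sigma)\asymp n$. If the autocovariances decay only like $|j|^{-b}$ with $0<b<1$, then $r(\Sigma)\gtrsim n^b$. Our estimators do not use such structure. Throughout, $C$ denotes an absolute constant that may change from line to line.

\subsection{Highlights of the results}

\begin{enumerate}
\item \textbf{Two replicates suffice above $\sqrt n$.} Given a lower bound $r\ge e^5\sqrt n$ on the effective rank, our estimator $\cv$ uses $2K+1$ fits and satisfies
\[
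\E\left|\frac{\cv}{\Err}-1\right|\le C\left\{\Big(\log\frac{r}{\sqrt n}\Big)^{-1/4}+K^{-1/6}\right\}.
\]
There is no other condition on $\Sigma$. There is no smoothness, stability, boundedness or moment condition on $g$ (Theorem~\ref{thm:line}).

\item \textbf{The threshold is sharp.} Over all covariances with $r(\Sigma)\ge r_n$, including singular ones, a uniformly consistent black-box procedure exists if and only if $r_n/\sqrt n\to\infty$. The answer is the same for every fixed number $m\ge2$ of replicates (Corollary~\ref{cor:threshold}).

\item \textbf{Good conditioning gives a polynomial rate.} If $\sigma^2I\preceq\Sigma\preceq\kappa\sigma^2I$ for known $\sigma$ and $\kappa$, a different choice of folds gives the bound $C\{\kappa^{1/2}n^{-1/8}+(\kappa/K)^{1/6}\}$ (Theorem~\ref{thm:well}).

\item \textbf{One contrast must be withheld.} If the predictor may use the replicates separately, consistent estimation is impossible in general, even for smooth predictors and well-conditioned noise (Theorem~\ref{thm:contrast}).
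\end{enumerate}

\subsection{Related work and contributions}

Randomized train--test pairs were used for error estimation by \citet{Tian} and \citet{OLT}, and made antithetic by \citet{LPS}. These estimators are unbiased for the error at an inflated noise level, and their theory takes the noise covariance as known. \citet{CLP} prove optimality properties of the antithetic scheme. They also treat predictors with finitely many regular jumps, again with known variance. Stein's unbiased risk estimate \citep[SURE;][]{Stein81} tracks the realized error of smooth predictors \citep{BZ}, and \citet{MH} add corrections for jumps.

The closest work on unknown covariance is that of \citet{DNGBW}. They show that one Gaussian vector cannot be split into independent parts without the covariance, and that several replicates can be recombined into independent folds. Our train--test pairs are of this kind. Using a difference of replicates as pure noise is a much older idea \citep{Schimmel}. Such folds evaluate a perturbed fit. Our contribution is to pass from perturbed fits to the original one, for every $g$, with one noise vector. We know of no earlier consistency result for arbitrary predictors under an unknown, unstructured covariance.

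In other settings, \citet{Wainwright} bounds the realized error of penalized least squares by wild refitting, and \citet{FKRTT} study the realized error of learning algorithms on i.i.d.\ data. Our notion of a black-box procedure follows \citet{LB}. For binary noise, \citet{Ordentlich} shows that parity-like rules defeat unbiased loss estimates, and combines denoisers by using perturbations too small to change the law of the data appreciably. We use perturbations of this size as well.

The proofs borrow several tools. These are the square function for averages along curves \citep{SW}, the choice of a good scale by pigeonholing \citep{Bourgain}, transference \citep{Calderon}, the Gaussian rotation argument of Maurey and Pisier \citep{Pisier}, and the log-determinant potential of online regression \citep{AW}. Theorem~\ref{thm:contrast} uses the known fact that a differential equation satisfied by a kernel makes its mixtures nonidentifiable \citep{LBRH}.

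The rest of the paper is organized as follows.
\begin{enumerate}
\item Section~\ref{sec:est} defines the estimator and relates it to SURE.
\item Section~\ref{sec:mse} bounds its error for arbitrary and for well-conditioned covariances.
\item Section~\ref{sec:limits} gives the two impossibility results.
\item Section~\ref{sec:conc} lists what remains open. The appendices contain the deferred proofs.
\end{enumerate}

\section{The proposed estimator}\label{sec:est}

\subsection{Review of antithetic cross-validation}

With two folds and $t=\sqrt\alpha$, the method of \citet{LPS} trains on $Y\pm t\om$ and tests on $Y\mp\om/t$, where $\om$ is simulated. The two replicates $X_1=Y+\om$ and $X_2=Y-\om$ already form such an antithetic pair. We can therefore use the observed $\om$ for every $t$, without knowing $\Sigma$. The cross-covariance between the training and test copies is $\Sigma-\Sigma=0$, so
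\begin{equation}\label{eq:indep}
W^\pm_t:=Z\mp\om/t\sim\N\big(0,(1+t^{-2})\Sigma\big)\quad\text{is independent of}\quad Y\pm t\om .
\end{equation}
This lets us evaluate $g(Y\pm t\om)$. For a general $g$, the error of that fit need not be close to the error of $g(Y)$. For instance, $g$ may switch between two very different rules according to a remote digit of $Y_1$.

\subsection{Regression on the folds}

Write $h(y)=g(y)-y$ and $v(y)=h(y)/\|h(y)\|$, with $v(y)=0$ if $h(y)=0$. Then
\[
\Err=\|h(Y)\|^2+2\ip{h(Y)}{Z}+\|Z\|^2+\tr\Sigma .
\]
The last two terms are estimated by $2\|\om\|^2$, so the task is to estimate $\ip{v(Y)}{Z}$. By \eqref{eq:indep}, each fold gives a noisy linear measurement of $Z$:
\[
\ip{v(Y\pm t\om)}{\pm\om/t}=\ip{v(Y\pm t\om)}{Z}-\ip{v(Y\pm t\om)}{W_t^\pm}.
\]
We fit a ridge regression to these measurements and predict in the direction $v(Y)$.

Draw step sizes $t_k>0$ and vectors $B_k\in\R^n$, for $k\le K$, independently of the data. Their laws are specified in Section~\ref{sec:mse}. Put $v_k^\pm=v(Y\pm t_k\om+B_k)$. For a penalty $\lambda>0$ and each sign, let
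\begin{equation}\label{eq:ridge}
\hat z^\pm=\operatorname*{argmin}_{z\in\R^n}\ \frac1K\sum_{k=1}^K\ip{v_k^\pm}{z\mp\om/t_k}^2+\lambda\|z\|^2,
\qquad \hat z=\frac{\hat z^++\hat z^-}{2}.
\end{equation}
Our estimator is
\begin{equation}\label{eq:cv}
\cv=\|h(Y)\|^2+2\ip{h(Y)}{\hat z}+2\|\om\|^2 .
\end{equation}
It needs $2K+1$ evaluations of $g$ and two linear systems of size $K$. The vector $\hat z$ need not be close to $Z$. Only one direction matters, and we measure the error in that direction by
\[
\MSE=\frac{\E\ip{v(Y)}{\hat z-Z}^2}{\tr\Sigma}.
\]

\begin{proposition}[Reduction to one direction]\label{prop:reduce}
Let $\delta=3\sqrt{\MSE}+\sqrt{10/r(\Sigma)}$. Then $\E|\cv/\Err-1|\le\delta$ and $\E|\cv-\Err|\le\delta\,\PE$.
\end{proposition}

\begin{proof}
We have
\[
\cv-\Err=2\|h(Y)\|\ip{v(Y)}{\hat z-Z}+\big(2\|\om\|^2-\|Z\|^2-\tr\Sigma\big).
\]
The second term has mean zero and variance $10\tr(\Sigma^2)\le10(\tr\Sigma)^2/r(\Sigma)$. Both $\Err$ and $\PE$ are at least $\tr\Sigma$. For the first term, put $D=\|g(Y)-\theta\|$, so that $\|h(Y)\|\le D+\|Z\|$. Since $2D\sqrt{\tr\Sigma}\le\Err$,
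\[
\frac{2\|h(Y)\|}{\Err}\le\frac1{\sqrt{\tr\Sigma}}+\frac{2\|Z\|}{\tr\Sigma},
\]
and the right side has $L^2$ norm at most $3/\sqrt{\tr\Sigma}$. Likewise $2\|h(Y)\|$ has $L^2$ norm at most $2(\E D^2)^{1/2}+2\sqrt{\tr\Sigma}\le3\,\PE/\sqrt{\tr\Sigma}$. Both claims follow from the Cauchy--Schwarz inequality.
\end{proof}

When $\delta\to0$, the estimator is thus also consistent for $\PE$ whenever $\Err/\PE\to1$ in probability.

\subsection{Connection with SURE}

Suppose that $h$ is continuously differentiable with $\|\nabla h\|_{\op}\le\Lambda$. As $t\to0$, antithetic cross-validation with the observed $\om$ converges to \eqref{eq:cv} with $\om\tran\nabla h(Y)\om$ in place of $\ip{h(Y)}{\hat z}$. This is Monte Carlo SURE \citep{RBU} with one probe, or equivalently SURE with $\Sigma$ replaced by $\om\om\tran$. Lemma~\ref{lem:second} gives
\[
\E\big(\om\tran\nabla h(Y)\om-\ip{h(Y)}{Z}\big)^2\le\frac{\tr\Sigma}{r(\Sigma)}\big(\E\|h(Y)\|^2+3\Lambda^2\tr\Sigma\big).
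\]
For such predictors, $r(\Sigma)\to\infty$ is enough. The threshold at $\sqrt n$ appears when smoothness is dropped.

\section{Mean squared error analysis}\label{sec:mse}

For a positive semidefinite matrix $A$, define the ridge smoother
\[
M(A)=A(A+\lambda I)^{-1}.
\]
Let $\hat A^\pm=K^{-1}\sum_kv_k^\pm(v_k^\pm)\tran$. Solving \eqref{eq:ridge} and using $\pm\om/t_k=Z-W_{t_k}^\pm$, we get
\begin{equation}\label{eq:decomp}
\hat z^\pm-Z=-\big(I-M(\hat A^\pm)\big)Z-(\hat A^\pm+\lambda I)^{-1}\frac1K\sum_{k=1}^Kv_k^\pm\ip{v_k^\pm}{W_{t_k}^\pm}.
\end{equation}
The first term is the part of $Z$ that the folds miss. The second is due to the noise in the test copies.

\subsection{Arbitrary covariance}

The \emph{line scheme} with parameter $L\ge1$ is
\begin{equation}\label{eq:line}
\log(n^{1/4}T)\sim\mathrm{Unif}[-2L,-L],\qquad
a_k\mid T\ \overset{\text{iid}}{\sim}\ \mathrm{Unif}[T/2,T],\qquad t_k=\tan a_k,\qquad B_k=0 .
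\end{equation}
It picks one scale $T$ at random and refits on the line through $X_1$ and $X_2$.

\begin{theorem}[Arbitrary covariance]\label{thm:line}
Let $r\ge e^5\sqrt n$ and $K\ge1$. Use the line scheme with $L=\frac15\log(r/\sqrt n)$ and $\lambda=\max\{L^{-1/2},K^{-1/3}\}$. For every Borel $g$, every $\theta$, and every $\Sigma$ with $r(\Sigma)\ge r$,
\[
\MSE\le C\big(L^{-1/2}+K^{-1/3}\big),\qquad
\E\left|\frac{\cv}{\Err}-1\right|\le C\big(L^{-1/4}+K^{-1/6}\big).
\]
\end{theorem}

The two ends of the range of scales have different roles. The test noise is small when $t^2\gg1/r(\Sigma)$. The training copy has nearly the law of $Y$ when $t^2\ll n^{-1/2}$. Both can hold when $r(\Sigma)\gg\sqrt n$.

The difficulty is to show that a regression fitted on the folds predicts well at $Y$. The point $Y$ is not exchangeable with the folds: it is close to the point of the line nearest to $\theta$, and the folds are not. We get around this by using curvature. Moving along the line is the same as rotating the pair $(Z,\om)$ by an angle $a$ and dilating it by the factor $1/\cos a$. In the coordinates (angle, logarithm of dilation), the line becomes the curve
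\[
\gamma(a)=(a,\,-\log\cos a),
\]
which is close to a parabola. Small translations of this plane nearly preserve the law of $(Z,\om)$. The next lemma shows that regression along the curve predicts well at most base points and most scales.

\begin{lemma}[Regression along a curve]\label{lem:curve}
Let $0<H\le1$, $L>0$, $\lambda>0$ and $Q=[-H,H]\times[-H^2,H^2]$. Let $u:\R^2\to\R^n$ be Borel with $\|u\|\le1$, and let $\|z\|\le1$. Define
\[
A_T(x)=\frac2T\int_{T/2}^T(uu\tran)(x+\gamma(a))\,da .
\]
Then
\[
\frac1L\int_{He^{-L}}^{H}\frac1{|Q|}\int_Q\ip{u(x)}{\big(I-M(A_T(x))\big)z}^2\,dx\,\frac{dT}{T}
\le C\Big(\lambda+\frac1{\lambda L}\Big).
\]
\end{lemma}

\begin{proof}[Proof sketch of Theorem~\ref{thm:line}]
The ridge residual $w=(I-M(A_T))z$ has in-sample error $w\tran A_Tw\le\lambda/4$. Its error at the base point exceeds this by $w\tran(uu\tran-A_T)w$. Because $\gamma$ is curved, $A_T$ has little energy at frequencies well above the scale $1/T$. The same is then true of $ww\tran$, which is a Lipschitz function of $A_T$. On the other hand, $uu\tran-A_T$ has little energy at frequencies well below that scale. The average excess is therefore controlled by the energy of $uu\tran$ near one scale. The total energy is bounded, so a random scale out of $L$ carries $O(1/L)$ of it. This gives Lemma~\ref{lem:curve}. Applying the lemma on each orbit of $(Z,\om)$ bounds the first term of \eqref{eq:decomp}, and \eqref{eq:indep} bounds the second.
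\end{proof}

Complete proofs are in Appendices~\ref{app:curve} and~\ref{app:line}.

\begin{remark}[More replicates]\label{rem:more}
An orthogonal change of variables turns $m$ independent $\N(\theta,m\Sigma)$ replicates into their average $Y$ and $m-1$ independent contrasts $\om_1,\dots,\om_{m-1}\sim\N(0,\Sigma)$. The results of this section apply with $\om=\om_1$. By conditioning, they allow the predictor to depend on $\om_2,\dots,\om_{m-1}$ and on a random seed, as long as these are held fixed across refits.
\end{remark}

\subsection{Well-conditioned covariance}

If $\Sigma\succeq\sigma^2I$, we can also leave the line by adding a little isotropic noise. The \emph{smoothed scheme} is
\begin{equation}\label{eq:smooth}
t_k=n^{-1/2},\qquad B_k=\sigma\sqrt{\tau_k}\,\zeta_k ,
\end{equation}
where the $\tau_k$ are exponential with mean $n^{-1/2}$, the $\zeta_k$ are $\N(0,I_n)$, and all are independent. The added noise is not meant to imitate $\Sigma$.

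\begin{theorem}[Well-conditioned covariance]\label{thm:well}
Use the smoothed scheme with $\lambda=\max\{\kappa n^{-1/4},(\kappa/K)^{1/3}\}$. For every Borel $g$, every $\theta$, and every $\Sigma$ with $\sigma^2I\preceq\Sigma\preceq\kappa\sigma^2I$,
\[
\MSE\le C\big\{\kappa n^{-1/4}+(\kappa/K)^{1/3}\big\},\qquad
\E\left|\frac{\cv}{\Err}-1\right|\le C\big\{\kappa^{1/2}n^{-1/8}+(\kappa/K)^{1/6}\big\}.
\]
\end{theorem}

The exponential law makes the smoothing operator a resolvent of the Laplacian. This yields the following lemma, which attaches a smooth matrix field to an arbitrary $v$.

\begin{lemma}[Resolvent smoothing]\label{lem:resolvent}
Take $\sigma=1$, and put $A(y)=\E[(vv\tran)(y+B_1)]$ and $P(y)=M(A(y))$. Then $P$ is continuously differentiable with bounded derivatives. If $X\sim\N(\theta,\Gamma)$ with $\Gamma\succeq I$, then
\begin{align}
\E\sum_{i=1}^n\|\partial_iP(X)\|_F^2&\le4\sqrt n/\lambda,\label{eq:energy}\\
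\E\ip{v(X)}{(I-P(X))(X-\theta)}^2&\le5\lambda\tr\Gamma.\label{eq:bias}
\end{align}
\end{lemma}

By \eqref{eq:bias}, it suffices to estimate the vector $P(Y)Z$. By \eqref{eq:energy}, the rows of $P$ are smooth enough for the antithetic cancellation of \citet{LPS} to work with a single probe. The proofs are in Appendices~\ref{app:resolvent} and~\ref{app:well}.

\section{Limits of cross-validation with unknown covariance}\label{sec:limits}

\subsection{The effective rank threshold}

A \emph{black-box procedure} with $m$ replicates receives $(Y,\om_1,\dots,\om_{m-1})$ and a random seed. It evaluates $g$ at finitely many points, each a measurable function of what it has seen so far, and returns a number $\widehat\Err$. There is no other limit on the number of evaluations or on computation. Define
\[
\mathcal M_{n,m}(r)=\inf_{\widehat\Err}\ \sup_{g,\ \theta,\ \Sigma:\,r(\Sigma)\ge r}\ \E\left|\frac{\widehat\Err}{\Err}-1\right|,
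\]
where the infimum is over black-box procedures and $\Sigma$ may be singular.

\begin{theorem}[Lower bound]\label{thm:lower}
For each $m\ge2$ there are $c_m>0$ and $n_m$ such that, for $n\ge n_m$ and $1\le r\le n/3$,
\[
\mathcal M_{n,m}(r)\ge c_m\min\big\{1,(\sqrt n/r)^{1/2}\big\}.
\]
The same bound holds with $\PE$ in place of $\Err$ as the estimand.
\end{theorem}

In the hard instances, the noise lies in a hidden hyperplane, which confines useful refits to the affine span of the replicates. Many coordinates of tiny variance then confine them to steps of size $O(n^{-1/4})$. Over so short a range, a random field hides how much the predictor overfits. The proof is in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:line} and Remark~\ref{rem:more}, it gives the threshold.

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Fix $m\ge2$ and let $1\le r_n\le n$. Then $\mathcal M_{n,m}(r_n)\to0$ if and only if $r_n/\sqrt n\to\infty$.
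\end{corollary}

\subsection{The withheld contrast}

One replicate cannot suffice. The vector $Y$ has the same law when $\theta=0$ and $\Sigma=2I$ as when $\theta\sim\N(0,I)$ and $\Sigma=I$. For $g(y)=y$, the ratio $\Err/n$ tends to $4$ in the first case and to $2$ in the second. A similar obstruction exists for any fixed number of replicates, if the predictor may see all of the contrasts. In the next theorem, $\Err$ is given by the right side of \eqref{eq:err}.

\begin{theorem}[Predictors that use every contrast]\label{thm:contrast}
Fix $m\ge2$, and let $n\to\infty$ through multiples of $m$. There are smooth predictors $g_n(Y,\om_1,\dots,\om_{m-1})$ with values in $[-1,1]^n$ such that
\[
\liminf_{n\to\infty}\ \inf_{\widehat\Err}\ \sup_{\theta\in[-1,1]^n,\ I/2\preceq\Sigma\preceq2I}\ \E\left|\frac{\widehat\Err}{\Err}-1\right|>0 .
\]
The infimum is over all estimators, including those with full knowledge of $g_n$.
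\end{theorem}

The proof is in Appendix~\ref{app:contrast}. By Remark~\ref{rem:more}, withholding a single contrast removes the obstruction.

\section{Concluding remarks}\label{sec:conc}

In high dimensions, cross-validation of Gaussian data needs neither a smooth predictor nor an estimate of the covariance. One withheld contrast is enough when the effective rank is much larger than $\sqrt n$, and this condition cannot be weakened for black-box procedures. These results settle what is possible in principle. The worst-case rates are slow, and we have not studied the estimators numerically. Three questions remain.

\begin{enumerate}
\item[(1)] Above the threshold, our upper bound is logarithmic in $r/\sqrt n$ and our lower bound is polynomial. We do not know the true rate. We also do not claim that the exponents in Theorem~\ref{thm:well} are optimal.
\item[(2)] Theorem~\ref{thm:lower} concerns procedures that learn about $g$ by running it. Full knowledge of $g$ might lower the threshold.
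\item[(3)] The proofs use the exact rotation invariance of $(Z,\om)$. It would be useful to know which form of approximate normality can replace it.
\end{enumerate}

\begin{thebibliography}{99}\small

\bibitem[Azoury and Warmuth(2001)]{AW}
K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.

\bibitem[Bellec and Zhang(2021)]{BZ}
P.~C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Annals of Statistics}, 49, 2021.

\bibitem[Bourgain(1986)]{Bourgain}
J.~Bourgain. A Szemer\'edi type theorem for sets of positive density in $\R^k$. \emph{Israel Journal of Mathematics}, 54, 1986.

\bibitem[Calder\'on(1968)]{Calderon}
A.~P. Calder\'on. Ergodic theory and translation-invariant operators. \emph{Proceedings of the National Academy of Sciences}, 59, 1968.

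\bibitem[Chattopadhyay et~al.(2026)]{CLP}
S.~Chattopadhyay, S.~Liu, and S.~Panigrahi. On the optimality of antithetic randomization for cross-validation. arXiv:2608.08089, 2026.

\bibitem[Dharamshi et~al.(2024)]{DNGBW}
A.~Dharamshi, A.~Neufeld, L.~L. Gao, J.~Bien, and D.~Witten. Decomposing Gaussians with unknown covariance. arXiv:2409.11497, 2024.

\bibitem[Feldman et~al.(2026)]{FKRTT}
V.~Feldman, S.~Kale, V.~Raman, K.~Talwar, and A.~Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

\bibitem[Le et~al.(2026)]{LBRH}
D.~Le, N.~Bariletto, A.~Rinaldo, and N.~Ho. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.

\bibitem[Liu et~al.(2024)]{LPS}
S.~Liu, S.~Panigrahi, and J.~A. Soloff. Cross-validation with antithetic Gaussian randomization. arXiv:2412.14423, 2024.

\bibitem[Luo and Barber(2024)]{LB}
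Y.~Luo and R.~F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

\bibitem[Mikkelsen and Hansen(2018)]{MH}
F.~R. Mikkelsen and N.~R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 54, 2018.

\bibitem[Oliveira et~al.(2024)]{OLT}
N.~L. Oliveira, J.~Lei, and R.~J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. \emph{Electronic Journal of Statistics}, 18, 2024.

\bibitem[Ordentlich(2013)]{Ordentlich}
E.~Ordentlich. Denoising as well as the best of any two denoisers. \emph{IEEE International Symposium on Information Theory}, 2013. arXiv:2007.05905.

\bibitem[Pisier(1986)]{Pisier}
G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.

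\bibitem[Ramani et~al.(2008)]{RBU}
S.~Ramani, T.~Blu, and M.~Unser. Monte-Carlo SURE: a black-box optimization of regularization parameters for general denoising algorithms. \emph{IEEE Transactions on Image Processing}, 17, 2008.

\bibitem[Schimmel(1967)]{Schimmel}
H.~Schimmel. The ($\pm$) reference: accuracy of estimated mean components in average response studies. \emph{Science}, 157, 1967.

\bibitem[Stein(1981)]{Stein81}
C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9, 1981.

\bibitem[Stein(1993)]{Stein93}
E.~M. Stein. \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press, 1993.

\bibitem[Stein and Wainger(1978)]{SW}
E.~M. Stein and S.~Wainger. Problems in harmonic analysis related to curvature. \emph{Bulletin of the American Mathematical Society}, 84, 1978.

\bibitem[Tian(2020)]{Tian}
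X.~Tian. Prediction error after model search. \emph{Annals of Statistics}, 48, 2020.

\bibitem[Wainwright(2025)]{Wainwright}
M.~J. Wainwright. Wild refitting for black box prediction. arXiv:2506.21460, 2025.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:mse}}

\subsection{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

\paragraph{Localization.}
For $0\le a\le1$ we have $0\le-\log\cos a\le a^2$ and $\tan a\le2a$. Hence $x+\gamma(a)\in2Q$ when $x\in Q$ and $0\le a\le H$. We may therefore set $u=0$ outside $2Q$. Put $\Psi=uu\tran$. Norms and inner products of matrix fields below are those of $L^2(\R^2)$, with the Frobenius norm on matrices. Then $\|\Psi\|_2^2\le4|Q|$, and $A_T$ vanishes outside $3Q$.

Let $w_T=(I-M(A_T))z$ and $\Phi_T=w_Tw_T\tran-zz\tran$. The field $\Phi_T$ is bounded and vanishes outside $3Q$. Since $\int A_T=\int\Psi$, Lemma~\ref{lem:ridge}(b) gives
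\begin{equation}\label{eq:gap}
\int_{\R^2}\ip{u}{w_T}^2=\int_{\R^2}w_T\tran A_Tw_T+\ip{\Phi_T}{\Psi-A_T}
\le\frac94\lambda|Q|+\ip{\Phi_T}{\Psi-A_T}.
\end{equation}

\paragraph{The multiplier.}
With the unitary Fourier transform, $\widehat{A_T}=\mu_T\widehat\Psi$, where
\[
\mu_T(\xi)=\frac2T\int_{T/2}^Te^{i\phi(a)}\,da,\qquad\phi(a)=\xi_1a-\xi_2\log\cos a .
\]
Write $|\xi|_*=\max\{|\xi_1|,|\xi_2|^{1/2}\}$ and $s=T|\xi|_*$. We claim that
\begin{equation}\label{eq:mult}
|1-\mu_T(\xi)|\le2\min\{1,s\},\qquad|\mu_T(\xi)|\le C\min\{1,s^{-1/2}\}.
\end{equation}
The first bound follows from $|\phi(a)|\le s+s^2$ and $|\mu_T|\le1$.

For the second we may assume $s\ge1$. We use van der Corput's lemma \citep[Chapter~VIII, Proposition~2]{Stein93}. It states that, over any interval, $|\int e^{i\phi}|\le C/\nu$ if $\phi'$ is monotone and $|\phi'|\ge\nu$, and that $|\int e^{i\phi}|\le C/\sqrt\nu$ if $|\phi''|\ge\nu$. Here $\phi'=\xi_1+\xi_2\tan a$ is monotone and $|\phi''|\ge|\xi_2|$. There are three cases.
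\begin{itemize}
\item If $|\xi|_*=|\xi_2|^{1/2}$, the second form gives $|\mu_T|\le C/(T|\xi_2|^{1/2})=C/s$.
\item If $|\xi|_*=|\xi_1|\ge4T|\xi_2|$, then $|\phi'|\ge|\xi_1|/2$, and the first form gives $|\mu_T|\le C/s$.
\item If $|\xi|_*=|\xi_1|<4T|\xi_2|$, the second form gives $|\mu_T|\le C/(T|\xi_2|^{1/2})\le2C/\sqrt s$.
\end{itemize}
This proves \eqref{eq:mult}.

\paragraph{Smoothness of the ridge residual.}
Let $\psi(\xi)=|\xi_1|^{1/2}+|\xi_2|^{1/4}$, and put
\[
\|f\|_+^2=\int\|\hat f\|_F^2\,\psi\,d\xi,\qquad\|f\|_-^2=\int\|\hat f\|_F^2\,\psi^{-1}\,d\xi .
\]
For $0<p<2$, the integral $\int_\R|e^{i\eta y}-1|^2|y|^{-1-p}\,dy$ is a positive constant times $|\eta|^p$. By Plancherel's theorem, there are $c_1,c_2>0$ such that
\[
\|f\|_+^2=c_1\int_\R\frac{\|f(\cdot+ye_1)-f\|_2^2}{|y|^{3/2}}\,dy+c_2\int_\R\frac{\|f(\cdot+ye_2)-f\|_2^2}{|y|^{5/4}}\,dy .
\]
Lemma~\ref{lem:ridge}(a) and $\|w_T\|\le1$ give $\|\Phi_T(x)-\Phi_T(x')\|_F\le(2/\lambda)\|A_T(x)-A_T(x')\|_F$. Hence $\|\Phi_T\|_+\le(2/\lambda)\|A_T\|_+$, and
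\[
\ip{\Phi_T}{\Psi-A_T}\le\|\Phi_T\|_+\|\Psi-A_T\|_-
\le\frac1\lambda\Big(T^{1/2}\|A_T\|_+^2+T^{-1/2}\|\Psi-A_T\|_-^2\Big).
\]

\paragraph{Averaging over scales.}
We have $s^{1/2}\le T^{1/2}\psi(\xi)\le2s^{1/2}$. By \eqref{eq:mult}, the right side of the last display is at most
\[
\frac C\lambda\int\|\widehat\Psi(\xi)\|_F^2\,\min\big\{(T|\xi|_*)^{1/2},(T|\xi|_*)^{-1/2}\big\}\,d\xi .
\]
For $\xi\ne0$, the minimum has integral $4$ against $dT/T$ on $(0,\infty)$. Therefore
\[
\int_{He^{-L}}^H\ip{\Phi_T}{\Psi-A_T}\,\frac{dT}T\le\frac C\lambda\|\Psi\|_2^2\le\frac C\lambda|Q| .
\]
Integrate \eqref{eq:gap} against $dT/T$ and divide by $L|Q|$. \qed

\subsection{Proof of Theorem~\ref{thm:line}}\label{app:line}

By convexity and the symmetry $\om\mapsto-\om$, it suffices to treat $\hat z^+$. We drop the sign. Let
\[
\bar A=\E[\hat A\mid Z,\om,T]=\frac2T\int_{T/2}^T(vv\tran)(Y+\om\tan a)\,da .
\]
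By \eqref{eq:decomp}, $|\ip{v(Y)}{\hat z^+-Z}|\le(\mathrm I)+(\mathrm{II})+(\mathrm{III})$, where
\begin{gather*}
(\mathrm I)=\big|\ip{v(Y)}{(I-M(\bar A))Z}\big|,\qquad
(\mathrm{II})=\big\|(M(\hat A)-M(\bar A))Z\big\|,\\
(\mathrm{III})=\Big\|(\hat A+\lambda I)^{-1}\frac1K\sum_kv_k\ip{v_k}{W_{t_k}}\Big\| .
\end{gather*}

\paragraph{First term.}
For $x=(a,b)\in\R^2$, define
\[
S_x(Z,\om)=e^b\,(Z\cos a+\om\sin a,\ \om\cos a-Z\sin a),
\]
and let $Z_x$ be its first component. Then $S_xS_{x'}=S_{x+x'}$ and $Z_{\gamma(a)}=Z+\om\tan a$.

The pair $S_x(Z,\om)$ has the law of $e^b(Z,\om)$. If $\Sigma$ has rank $k$ and $|b|\le1/2$, the Kullback--Leibler divergence of this law from that of $(Z,\om)$ is $k(e^{2b}-1-2b)\le4nb^2$. By Pinsker's inequality, their total variation distance is at most $\sqrt{2n}\,|b|$. Take $H=n^{-1/4}e^{-L}$ and let $Q$ be as in Lemma~\ref{lem:curve}. For $x\in Q$, the distance is at most $\sqrt2\,e^{-2L}$.

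Let $N^2=\|Z\|^2+\|\om\|^2$, and regard $F_T(Z,\om)=(\mathrm I)^2/N^2\in[0,1]$ as a function of $(Z,\om)$. Then
\begin{equation}\label{eq:transfer}
\E F_T(Z,\om)\le\E\,\frac1{|Q|}\int_QF_T\big(S_x(Z,\om)\big)\,dx+\sqrt2\,e^{-2L}.
\end{equation}
Now fix $(Z,\om)$ and put $u(x)=v(\theta+Z_x)$. By the group property, the matrix $\bar A$ computed from $S_x(Z,\om)$ is the matrix $A_T(x)$ of Lemma~\ref{lem:curve}. Thus
\[
F_T\big(S_x(Z,\om)\big)=\ip{u(x)}{(I-M(A_T(x)))z_a}^2,\qquad z_a=\frac{Z\cos a+\om\sin a}{N}.
\]
Since $\|z_a-z_0\|\le|a|\le H$, this is at most $2\ip{u(x)}{(I-M(A_T(x)))z_0}^2+2H^2$. The scale $T$ is independent of $(Z,\om)$ and has density $1/(LT)$ on $[He^{-L},H]$. Lemma~\ref{lem:curve} and \eqref{eq:transfer} now give
\[
\E F_T\le C\Big(\lambda+\frac1{\lambda L}+e^{-2L}\Big).
\]
Finally, $N^2$ has mean $2\tr\Sigma$ and variance $4\tr(\Sigma^2)\le4(\tr\Sigma)^2/r$. Since $0\le F_T\le1$,
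\[
\E(\mathrm I)^2=\E[N^2F_T]\le2\tr\Sigma\,\big(\E F_T+r^{-1/2}\big).
\]

\paragraph{Second term.}
Given $(Z,\om,T)$, the matrix $\hat A$ is an average of $K$ i.i.d.\ matrices of Frobenius norm at most one. So $\E[\|\hat A-\bar A\|_F^2\mid Z,\om,T]\le1/K$. Lemma~\ref{lem:ridge}(a) gives $\E(\mathrm{II})^2\le\tr\Sigma/(\lambda^2K)$.

\paragraph{Third term.}
By \eqref{eq:indep},
\[
\E\big[\ip{v_k}{W_{t_k}}^2\mid a_k\big]\le(1+t_k^{-2})\|\Sigma\|_{\op}=\frac{\|\Sigma\|_{\op}}{\sin^2a_k}.
\]
Here $\sin a_k\ge a_k/2\ge n^{-1/4}e^{-2L}/4$. Lemma~\ref{lem:ridge}(c) and $r=e^{5L}\sqrt n$ give
\[
\E(\mathrm{III})^2\le\frac{4\sqrt n\,e^{4L}}{\lambda r}\tr\Sigma=\frac{4e^{-L}}\lambda\tr\Sigma\le\frac4{\lambda L}\tr\Sigma .
\]

\paragraph{Conclusion.}
Both $e^{-2L}$ and $r^{-1/2}$ are at most $L^{-1/2}\le\lambda$. Hence
\[
\MSE\le C\Big(\lambda+\frac1{\lambda L}+\frac1{\lambda^2K}\Big)\le3C\lambda .
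\]
Proposition~\ref{prop:reduce} gives the bound on the relative error. \qed

\subsection{Proof of Lemma~\ref{lem:resolvent}}\label{app:resolvent}

Let $s=n^{-1/2}$ and $\Psi=vv\tran$, and let $\varphi_\tau$ be the $\N(0,\tau I)$ density. Then
\[
A=\int_0^\infty s^{-1}e^{-\tau/s}\,\Psi*\varphi_\tau\,d\tau .
\]
Since $\|\partial_i\varphi_\tau\|_{L^1}\le\tau^{-1/2}$, the field $A$ is continuously differentiable with bounded derivatives, and so is $P$.

Replace $\Psi$ by $\Psi*\varphi_\epsilon$ and let $\epsilon\to0$. Then $\Psi$ converges almost everywhere, and $A$ and $\nabla A$ converge pointwise. By Fatou's lemma, we may assume that $\Psi$ is a smooth positive semidefinite field with bounded derivatives and $\tr\Psi\le1$. The left side of \eqref{eq:bias} is then read as $\E[z\tran(I-P)\Psi(I-P)z]$, with $z=X-\theta$.

The heat equation and an integration by parts in $\tau$ give
\begin{equation}\label{eq:resolvent}
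\Delta A=\frac2s(A-\Psi).
\end{equation}
Write $G=(A+\lambda I)^{-1}$ and $A_i=\partial_iA$, and let $p$ be the density of $X$. The ratio $\Delta p/p=\|\Gamma^{-1}z\|^2-\tr\Gamma^{-1}$ has second moment $2\tr(\Gamma^{-2})\le2n$.

\paragraph{Proof of \eqref{eq:energy}.}
The function $f=\log\det(I+A/\lambda)$ takes values in $[0,1/\lambda]$, because $\tr A\le1$. By \eqref{eq:resolvent},
\[
\Delta f=\tr(G\,\Delta A)-\sum_i\|G^{1/2}A_iG^{1/2}\|_F^2\le\frac2{s\lambda}-\sum_i\|G^{1/2}A_iG^{1/2}\|_F^2 .
\]
Also $\partial_iP=\lambda GA_iG$ and $\lambda G\preceq I$, so $\|\partial_iP\|_F\le\|G^{1/2}A_iG^{1/2}\|_F$. Integrating by parts,
\[
\E\sum_i\|\partial_iP\|_F^2\le\frac2{s\lambda}-\E\Big[f\,\frac{\Delta p}p\Big]\le\frac{2\sqrt n+\sqrt{2n}}\lambda\le\frac{4\sqrt n}\lambda .
\]

\paragraph{Proof of \eqref{eq:bias}.}
By \eqref{eq:resolvent},
\[
\Delta G=2\sum_iGA_iGA_iG-G(\Delta A)G\succeq\frac2s\,G(\Psi-A)G .
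\]
Put $R=I-P=\lambda G$. Using Lemma~\ref{lem:ridge}(b), we obtain
\[
R\Psi R\preceq RAR+\frac{s\lambda}2\Delta R\preceq\frac\lambda4I+\frac{s\lambda}2\Delta R .
\]
Integrate by parts twice, and use $0\preceq R\preceq I\preceq\Gamma$ and $\E\|z\|^4\le3(\tr\Gamma)^2$. This gives
\begin{align*}
\E[z\tran(\Delta R)z]&=\E\Big[2\tr R-4z\tran R\,\Gamma^{-1}z+z\tran Rz\,\frac{\Delta p}p\Big]\\
&\le2n+4\tr\Gamma+\sqrt{6n}\,\tr\Gamma\le9\sqrt n\,\tr\Gamma .
\end{align*}
Hence $\E[z\tran R\Psi Rz]\le(\frac14+\frac92)\lambda\tr\Gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:well}}\label{app:well}

After rescaling we may take $\sigma=1$, so that $\tr\Sigma\ge n$. Put $t=n^{-1/2}$, $W_\pm=W_t^\pm$, $P_\pm=P(Y\pm t\om)$ and $E_\pm=M(\hat A^\pm)-P_\pm$. All step sizes are equal, so $\hat z^\pm=M(\hat A^\pm)(Z-W_\pm)$. Therefore
\begin{align*}
\hat z-Z={}&-(I-P(Y))Z+\frac12\sum_\pm(P_\pm-P(Y))Z\\
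&-\frac12(P_+W_++P_-W_-)+\frac12\sum_\pm E_\pm(Z-W_\pm).
\end{align*}
By \eqref{eq:bias}, the inner product of the first term with $v(Y)$ has second moment at most $5\lambda\tr\Sigma$. We bound the other three terms in norm.

\paragraph{Second term.}
By symmetry, consider $D=P_+-P(Y)=\int_0^t\partial_\om P(Y+u\om)\,du$, where $\partial_\om=\sum_i\om_i\partial_i$. Given $Z_u=Z+u\om$, the vector $\om$ is Gaussian with mean $uZ_u/(1+u^2)$ and covariance $\Sigma/(1+u^2)$. Hence
\[
\E\big[\|\partial_\om P(\theta+Z_u)\|_F^2\mid Z_u\big]\le\big(\kappa+u^2\|Z_u\|^2\big)\sum_i\|\partial_iP(\theta+Z_u)\|_F^2 .
\]
By Chebyshev's inequality, $\|Z\|^2+\|\om\|^2\le4\kappa n$ with probability at least $1-1/n$. This event implies $u^2\|Z_u\|^2\le8\kappa$ for all $u\le t$. Since $\|D\|_{\op}\le1$, inequality \eqref{eq:energy} gives
\[
\E\|D\|_{\op}^2\le\frac1n+t\int_0^t\E\Big[\mathbf 1\{u^2\|Z_u\|^2\le8\kappa\}\,\|\partial_\om P(\theta+Z_u)\|_F^2\Big]du
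\le\frac1n+\frac{36\kappa}{\lambda\sqrt n}.
\]
Using $\|D\|_{\op}\le1$ again,
\[
\E\|DZ\|^2\le\tr\Sigma\;\E\|D\|_{\op}^2+\E\big|\|Z\|^2-\tr\Sigma\big|
\le\tr\Sigma\Big(\frac1n+\frac{36\kappa}{\lambda\sqrt n}+\sqrt{\frac{2\kappa}n}\Big).
\]

\paragraph{Third term.}
This is where the antithetic pair cancels. Let $a=\arctan t$ and $c=1/\cos a\le\sqrt2$. Define
\[
U_\phi=Z\cos\phi+\om\sin\phi,\qquad V_\phi=\om\cos\phi-Z\sin\phi,\qquad F(\phi)=P(\theta+cU_\phi)V_\phi .
\]
Then $Y\pm t\om=\theta+cU_{\pm a}$ and $W_\pm=\mp V_{\pm a}/\sin a$, so
\[
P_+W_++P_-W_-=-\frac1{\sin a}\int_{-a}^aF'(\phi)\,d\phi .
\]
Let $f_j(u)$ be the $j$-th row of $P(\theta+cu)$. The $j$-th entry of $F'(\phi)$ is
\[
V_\phi\tran\nabla f_j(U_\phi)V_\phi-\ip{f_j(U_\phi)}{U_\phi},
\]
and $(U_\phi,V_\phi)$ has the law of $(Z,\om)$. Apply Lemma~\ref{lem:second} and sum over $j$. Using $\|P\|_F^2\le\tr P\le1/\lambda$ and \eqref{eq:energy}, we get
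\[
\E\|F'(\phi)\|^2\le\frac\kappa\lambda+\frac{12c^2\kappa^2\sqrt n}\lambda .
\]
Hence $\E\|P_+W_++P_-W_-\|^2\le C\kappa^2\sqrt n/\lambda$.

\paragraph{Fourth term.}
As in Appendix~\ref{app:line}, $\E[\|E_\pm\|_F^2\mid Z,\om]\le1/(\lambda^2K)$. Thus $\E\|E_\pm Z\|^2\le\tr\Sigma/(\lambda^2K)$. The matrix $E_\pm$ is a function of $Y\pm t\om$ and the $B_k$, so it is independent of $W_\pm$. Thus $\E\|E_\pm W_\pm\|^2\le(1+n)\kappa/(\lambda^2K)$.

\paragraph{Conclusion.}
Divide by $\tr\Sigma\ge n$ and note that $\sqrt{\kappa/n}\le\lambda$. We obtain
\[
\MSE\le C\Big(\lambda+\frac{\kappa^2}{\lambda\sqrt n}+\frac\kappa{\lambda^2K}\Big)\le3C\lambda .
\]
Since $r(\Sigma)\ge n/\kappa$, Proposition~\ref{prop:reduce} completes the proof. \qed

\section{Proofs for Section~\ref{sec:limits}}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The class of covariances shrinks as $r$ grows. We may therefore replace $r$ by $\lceil\max\{r,\sqrt n\}\rceil$. Put $d=m-1$ and $q=n-r-1$, so that $q\ge n/2$ for large $n$. Write $y=(y^{(1)},y^{(2)},y^{(3)})\in\R^r\times\R^q\times\R$ and $y'=(y^{(1)},y^{(2)})$. We draw $(g,\theta,\Sigma)$ at random and bound the average error from below. All limits below are uniform in $r$.

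\paragraph{The random instance.}
Let $\ell=10\sqrt r\,q^{-1/4}\ge10$ and $\beta_0=c/\ell$, where $c\in(0,1]$ depends only on $m$ and is chosen below. Draw the following independently:
\begin{itemize}
\item $b$ uniform on the ball of radius $r^{-1/2}$ in $\R^{n-1}$, and $\zeta\sim\N(0,1)$;
\item $\theta^{(1)}\sim\N(0,I_r)$, and $\beta$ uniform on $\{-\beta_0,\beta_0\}$;
\item a continuous field $\Xi:\R^r\to\R^r$ whose components are independent centered Gaussian fields with covariance $\exp(-\|x-x'\|/\ell)$.
\end{itemize}
Set $\theta^{(2)}=0$ and $\theta^{(3)}=\ip b{\theta'}+\zeta$. Let $\Sigma$ be the covariance, given $b$, of the vector with independent blocks $Z^{(1)}\sim\N(0,I_r)$ and $Z^{(2)}\sim\N(0,I_q/q)$ and last coordinate $Z^{(3)}=\ip b{Z'}$. Then $r+1\le\tr\Sigma\le r+2$ and $\|\Sigma\|_{\op}\le1+1/r$. Hence $r(\Sigma)\ge r$.

Let $\mathcal H=\{y:y^{(3)}=\ip b{y'}+\zeta\}$, and define
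\[
g(y)=y+\mathbf 1\{y\in\mathcal H\}\,\mathbf 1\{\|y^{(2)}\|\le1\}\,\Big(\beta\big(\tfrac12y^{(1)}-\theta^{(1)}\big)+\Xi(y^{(1)}),\ 0,\ 0\Big).
\]
Put $U=\frac12Y^{(1)}-\theta^{(1)}=\frac12(Z^{(1)}-\theta^{(1)})$. The data are functions of $(Y',\om_1',\dots,\om_d',b,\zeta)$. Since $U$ is independent of $Y^{(1)}$, the data, $U$, $\beta$ and $\Xi$ are mutually independent.

\paragraph{Step 1: only the span of the replicates can be used.}
Let $\mathcal S=Y+\operatorname{span}(\om_1,\dots,\om_d)\subseteq\mathcal H$. Define $\tilde g$ in the same way as $g$, with $\mathcal S$ in place of $\mathcal H$, and run the procedure on $\tilde g$. Its queries are measurable with respect to the $\sigma$-field $\mathcal F$ generated by the data, the seed, $\theta^{(1)}$, $\beta$ and $\Xi$.

The vector $b$ enters $\mathcal F$ only through the numbers $\om_j^{(3)}=\ip b{\om_j'}$ and $Y^{(3)}=\ip b{Y'}+\zeta$. Given $\mathcal F$, it therefore has a density on the affine space $\{b:\ip b{\om_j'}=\om_j^{(3)}\text{ for all }j\}$. A query $y$ lies in $\mathcal H$ exactly when
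\[
y^{(3)}-Y^{(3)}=\ip b{y'-Y'} .
\]
If $y'-Y'\in\operatorname{span}(\om_1',\dots,\om_d')$, this is equivalent to $y\in\mathcal S$. Otherwise it has conditional probability zero. So almost surely no query lies in $\mathcal H\setminus\mathcal S$. By induction on the queries, the runs on $g$ and on $\tilde g$ coincide almost surely.

\paragraph{Step 2: only short steps can be used.}
Let $\Omega^{(i)}$ be the matrix with columns $\om_1^{(i)},\dots,\om_d^{(i)}$. Let $\mathcal G$ be the event that
\begin{gather*}
1-q^{-1/2}\le\|Y^{(2)}\|^2\le1,\qquad\|(\Omega^{(2)})\tran Y^{(2)}\|\le q^{-1/4},\\
(\Omega^{(2)})\tran\Omega^{(2)}\succeq\tfrac12I_d,\qquad\|\Omega^{(1)}\|_{\op}\le2\sqrt r .
\end{gather*}
This event is determined by the data. The last three conditions have probability tending to one. By the central limit theorem, the probability of the first tends to $\PP(-1\le\N(0,2)\le0)>1/4$. So $\PP(\mathcal G)\ge1/4$ for large $n$.

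On $\mathcal G$, suppose that $y=Y+\sum_ju_j\om_j$ satisfies $\|y^{(2)}\|\le1$. Then
\[
\tfrac12\|u\|^2-2q^{-1/4}\|u\|\le q^{-1/2},
\]
so $\|u\|\le5q^{-1/4}$ and $\|\Omega^{(1)}u\|\le\ell$. Let $\mathcal E$ be the column space of $\Omega^{(1)}$, which has dimension $d$. On $\mathcal G$, every value of $\tilde g$ is thus determined by the data and the function
\begin{equation}\label{eq:field}
x\longmapsto\beta U+\tfrac12\beta x+\Xi(Y^{(1)}+x),\qquad x\in\mathcal E,\ \|x\|\le\ell .
\end{equation}

\paragraph{Step 3: the sign of $\beta$ is hidden.}
Condition on the data. The vector $\beta U$ has the same law for both signs and is independent of $\Xi$. So the total variation distance between the two laws of \eqref{eq:field} is at most that between $\Xi(Y^{(1)}+\cdot)$ and its shift by $x\mapsto\beta_0x$, on the same ball.

The law of $\Xi$ is invariant under translations of its argument and rotations of its values. In orthonormal coordinates adapted to $\mathcal E$, the shift has $d$ nonzero components. On the ball they equal $\beta_0\ell\,\chi_j(x/\ell)$, where $\chi_j\in C_c^\infty(\R^d)$ is a fixed function equal to $x_j$ on the unit ball.

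The kernel $e^{-\|x\|}$ on $\R^d$ has spectral density proportional to $(1+\|\xi\|^2)^{-(d+1)/2}$. Its Cameron--Martin space therefore contains $C_c^\infty(\R^d)$. By scaling, the shift has Cameron--Martin norm at most $C_d\beta_0\ell=C_dc$. A shift of norm $\nu$ has Kullback--Leibler divergence $\nu^2/2$, and so total variation distance at most $\nu/2$. Choose $c=\min\{1,1/C_d\}$. Then, given $\mathcal G$, any guess of the sign of $\beta$ based on the output of the procedure is wrong with probability at least $1/4$.

\paragraph{Step 4: the prediction error reveals the sign.}
Given $\beta$, the vector $V=Z^{(1)}+\beta U+\Xi(Y^{(1)})$ has i.i.d.\ centered Gaussian coordinates of variance $2+\beta+\beta_0^2/2$. On $\mathcal G$,
\[
\frac\Err r=\frac{\|V\|^2+\|Z^{(2)}\|^2+(Z^{(3)})^2+\tr\Sigma}r=3+\frac{\beta_0^2}2+\beta+O_P(r^{-1/2}).
\]
Since $\beta_0\sqrt r=cq^{1/4}/10\to\infty$, the remainder is at most $\beta_0/2$ in absolute value with probability tending to one. Guess the sign of $\beta$ by that of $\widehat\Err/r-3-\beta_0^2/2$. By Steps 2 and 3, with probability at least $1/16-o(1)$ we have both $|\widehat\Err-\Err|\ge r\beta_0/2$ and $\Err\le5r$. The average relative error is therefore at least a constant multiple of $\beta_0\asymp(\sqrt n/r)^{1/2}$. The supremum over instances is at least this average.

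For the estimand $\PE$, let $p_0=\PP(\|Y^{(2)}\|\le1)$, which tends to $1/2$. Then
\[
\frac\PE r=\frac{2\tr\Sigma+p_0\,\E\big[\|V\|^2-\|Z^{(1)}\|^2\mid\theta^{(1)},\beta,\Xi\big]}r
=2+p_0\Big(1+\frac{\beta_0^2}2+\beta\Big)+O_P(r^{-1/2}),
\]
because conditional expectation does not increase variance. The same argument applies. \qed

\subsection{Proof of Theorem~\ref{thm:contrast}}\label{app:contrast}

First consider a single block, with $\theta\in\R^m$ and $\Sigma$ of size $m\times m$. For $\xi\in\R^m$ and symmetric $S$, put
\[
e_{\xi,S}(\theta,\Sigma)=\exp\big\{i\ip\xi\theta-\tfrac12\tr(\Sigma S)\big\}.
\]
The characteristic function of $(Y,\om_1,\dots,\om_{m-1})$ at $(\xi,\eta_1,\dots,\eta_{m-1})$ is $e_{\xi,S}$ with $S=\xi\xi\tran+\sum_j\eta_j\eta_j\tran$. For every such pair $(\xi,S)$, the matrix $S-\xi\xi\tran$ has rank less than $m$.

Let $\pi_0$ be the uniform density on a small ball around $(0,I)$, in the coordinates $\theta_a$ and $\Sigma_{ab}$ with $a\le b$. Take the ball small enough that $\theta\in[-1,1]^m$ and $I/2\preceq\Sigma\preceq2I$ on it. Let $\chi$ be a smooth probability density supported in its interior.

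Differentiating $e_{\xi,S}$ in $\Sigma_{ab}$ multiplies it by a fixed nonzero real multiple of $S_{ab}$. Differentiating in $\theta_a$ and $\theta_b$ multiplies it by $-\xi_a\xi_b$. So there is a real differential operator $\mathcal D$ with constant coefficients such that $\mathcal De_{\xi,S}=\det(S-\xi\xi\tran)\,e_{\xi,S}$. Let $u=\mathcal D^*\chi$, where $\mathcal D^*$ is the formal adjoint. Then, for all $\xi$ and $S$,
\begin{equation}\label{eq:annihilate}
\int e_{\xi,S}\,u=\det(S-\xi\xi\tran)\int e_{\xi,S}\,\chi .
\end{equation}
In particular $\int u=0$, so $\pi_\pm=\pi_0\pm\epsilon u$ are probability densities for small $\epsilon>0$. By \eqref{eq:annihilate}, the data have the same law under these two priors.

Now differentiate \eqref{eq:annihilate} in $\xi_m$, with $S$ fixed, at $\xi=\delta e_m$ and $S=\delta^2I$. This point corresponds to $\eta_j=\delta e_j$. We get
\[
i\int\theta_m\,e_{\xi,S}\,u=-2\delta^{2m-1}\int e_{\xi,S}\,\chi,
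\]
which is nonzero for small $\delta>0$. So $\E[\theta_me^{i\Theta}]$ differs between the priors, where $\Theta=\delta(Y_m+\sum_j\om_{j,j})$. For $f=e_m\cos\Theta$ or for $f=e_m\sin\Theta$, the expectation $\E\ip f\theta$ then differs as well. Since
\[
\|{-f}-\theta\|^2-\|f-\theta\|^2=4\ip f\theta,
\]
one of the two predictors $\pm f$ has different mean prediction errors under $\pi_+$ and $\pi_-$.

Let $g_n$ apply this predictor to each of $n/m$ independent blocks, and draw the parameters of the blocks i.i.d.\ from $\pi_+$ or from $\pi_-$. The data have the same law in both cases. By the law of large numbers, $\Err/n$ converges in probability to two different positive constants. Any estimator must therefore have relative error bounded away from zero, with probability at least $1/2-o(1)$, under one of the two priors. \qed

\section{Technical lemmas}

\begin{lemma}[Ridge smoother]\label{lem:ridge}
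Let $A,A'\succeq0$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] $0\preceq M(A)\preceq I$ and $\|M(A)-M(A')\|_F\le\|A-A'\|_F/\lambda$.
\item[(b)] $(I-M(A))\,A\,(I-M(A))\preceq(\lambda/4)I$.
\item[(c)] If $A=K^{-1}\sum_kv_kv_k\tran$, then for all real $\eta_1,\dots,\eta_K$,
\[
\Big\|(A+\lambda I)^{-1}\frac1K\sum_kv_k\eta_k\Big\|^2\le\frac1{4\lambda K}\sum_k\eta_k^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $I-M(A)=\lambda(A+\lambda I)^{-1}$. Hence
\[
M(A)-M(A')=\lambda(A'+\lambda I)^{-1}(A-A')(A+\lambda I)^{-1},
\]
which gives (a). Part (b) follows from $x/(x+\lambda)^2\le1/(4\lambda)$ for $x\ge0$. For (c), let $V$ have columns $v_k/\sqrt K$. The same scalar inequality gives $\|(VV\tran+\lambda I)^{-1}V\|_{\op}^2\le1/(4\lambda)$.
\end{proof}

\begin{lemma}[SURE with one probe]\label{lem:second}
Let $U$ and $V$ be independent $\N(0,\Sigma)$ vectors. Let $f:\R^n\to\R^n$ be continuously differentiable with bounded Jacobian. Then
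\[
\E\big(V\tran\nabla f(U)V-\ip{f(U)}U\big)^2\le\E\|\Sigma^{1/2}f(U)\|^2+3\,\E\|\Sigma^{1/2}\nabla f(U)\Sigma^{1/2}\|_F^2 .
\]
\end{lemma}

\begin{proof}
Replacing $f$ by $\Sigma^{1/2}f(\Sigma^{1/2}\,\cdot)$, we may take $\Sigma=I$. Write $J=\nabla f(U)$. Given $U$, the quadratic form $V\tran JV$ has mean $\tr J$ and variance $\|J\|_F^2+\tr(J^2)$. The second-order Stein identity \citep{Stein81,BZ} states that, for such $f$,
\[
\E\big(\ip{f(U)}U-\tr J\big)^2=\E\|f(U)\|^2+\E\tr(J^2).
\]
Add the two contributions and use $\tr(J^2)\le\|J\|_F^2$.
\end{proof}

\end{document}
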